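\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks = true, citecolor = blue}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}

\def \E {\mathrm{E}}
\def \R {\mathbb{R}}
\def \P {\mathcal{P}}
\def \Lh {\widehat{\mathcal L}}
\def \Ls {\mathcal L}
\def \rh {\widehat{r}}

\begin{document}
\title{\bf A Short Proof and a Correction for Learning with\\ Noisily Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models trained on partly random labels often learn the correct labels before they fit the noise. Xu, Qian, Li and Jin (2021) stated two bounds on the clean loss of stochastic gradient descent to explain this, one for the first epoch and one for later epochs. We prove both, as stated, by maximizing one penalized function. The proof takes a few lines, and it shows that the bounds hold for a degenerate reason: their global hypotheses force the clean loss to be constant. When boundedness is required only where the iterates lie, we show that both bounds are false. For that setting we give elementary proofs of corrected bounds. The first-epoch rate survives with an unavoidable extra term, quadratic in the noise rate. The later-epoch bound depends on a generalization gap that we do not estimate.
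\end{abstract}

\section{Introduction}
Large training sets usually contain wrong labels, and gradient methods tend to fit the correct ones first. This has been proved for particular linear models and neural networks~\citep{liu2020,li2020,han2025}. \citet{xu2021} proposed an explanation for general bounded models whose losses satisfy the Polyak-\L ojasiewicz (PL) condition. Their Theorem~1, {\bf clean data first}, bounds the clean loss after one epoch of stochastic gradient descent (SGD) by $O(\log m/m)$, where $m$ counts the clean examples. Their Theorem~3, {\bf phase transition}, says that further training does no harm if the fraction $\gamma$ of random labels is below a threshold. Their argument combines two descent recursions with concentration inequalities, chaining and a covering estimate. We know of no later proof.

We prove both theorems at once using only the fact that the gradient vanishes at a maximum. The proof is short because the hypotheses are too strong: a bounded function that satisfies the PL condition on all of $\R^d$ is constant. We therefore also examine the natural weakening, in which boundedness is assumed only on a set containing the iterates. There a one-parameter linear model refutes both conclusions, and we prove replacements. The proof of the original statements does not depend on this second part.

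The conflict between boundedness and curvature assumptions is known. \citet{nguyen2018} point it out for strong convexity. \citet{karimi2026} note that bounded stochastic gradients conflict with the global PL condition, and also that a sum of PL functions need not be PL. The closest result is Theorem~2.1 of \citet{masiha2026}, which implies that a bounded PL function with Lipschitz gradient is constant. Its proof solves the gradient ascent equation and integrates a differential inequality. Ours needs neither a flow nor a Lipschitz gradient, which \citet{xu2021} do not assume for the clean loss. The quadratic penalty we use is the standard finite-dimensional form of the variational principles of \citet{ekeland1974} and \citet{borwein1987}. Our corrected bounds adapt the analysis of biased SGD under the PL condition~\citep{karimi2016,ajalloeian2020}; see \citet{xu2020} for the related case of label smoothing. That uniform label noise merely shrinks the target of the squared loss is also well known~\citep{manwani2013}.

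\section{Preliminaries and Notations}
We use the model of \citet{xu2021}. An instance $x\sim\P$ has label $y(x)\in\{\pm1\}$. The training set consists of $N=m+n$ independent instances, of which $m$ carry their labels and $n$ carry independent fair signs. Put $\gamma=n/N$ and $\rho=1-\gamma$. For a predictor $f(x;\theta)$ that is differentiable in $\theta\in\R^d$, let
\[
\Ls_a(\theta)=\tfrac12\E_x[(f(x;\theta)-y(x))^2],\qquad
\Ls_b(\theta)=\tfrac12\E_x[f(x;\theta)^2],\qquad
\Ls=\rho\Ls_a+\gamma\Ls_b .
\]
As in that paper, these losses are taken to be differentiable under the expectation. We write $\Lh_a$ and $\Lh_b$ for half the mean squared training error on the clean and on the corrupted examples. Completing the square gives
\begin{align}\label{eq:R}
\Ls(\theta)=R(\theta)+\frac{\gamma\rho}{2},\qquad\text{where}\quad R(\theta):=\tfrac12\E_x[(f(x;\theta)-\rho y(x))^2].
\end{align}

An SGD step on an example $(x,\tilde y)$ replaces $\theta$ by $\theta-\eta g$, where $g=(f(x;\theta)-\tilde y)\nabla f(x;\theta)$. The first epoch visits the examples in uniformly random order, with iterates $\theta_0=w_0,w_1,\dots,w_N=\theta_1$. Later steps draw training examples independently and uniformly, with iterates $\theta_1=\theta'_0,\theta'_1,\dots$. We write $\E_1$ for expectation given the data and the first epoch.

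\begin{ass}\label{ass:global}
There are constants $F,G,L>0$ with the following properties.
\begin{itemize}
\item[(i)] For all $x$ and all $\theta\in\R^d$,
\[
|f|\le F,\quad |f-y|\le F,\quad \|(f-y)\nabla f\|\le G,\quad \|f\nabla f\|+\|\nabla f\|\le G.
\]
\item[(ii)] For all $u,\theta\in\R^d$, $\ \Ls(u)\le\Ls(\theta)+\langle\nabla\Ls(\theta),u-\theta\rangle+\frac L2\|u-\theta\|^2$.
\end{itemize}
\end{ass}

\begin{definition}
For $\mu>0$, a differentiable function $h$ with minimum value $h^{\min}$ is $\mu$-PL if $\|\nabla h(\theta)\|^2\ge2\mu(h(\theta)-h^{\min})$ for all $\theta\in\R^d$.
\end{definition}

\citet{xu2021} impose Assumption~\ref{ass:global}, take $\Ls_a$ to be $\mu_a$-PL and $\Ls_b$ to be $\mu_b$-PL, and adopt the convention $\Ls_a^{\min}=\Ls_b^{\min}=0$. Their learning rate, required to be at most $1/L$, is
\begin{align}\label{eq:eta}
\eta=\frac{2}{\tau m}\log\frac{m\tau^2\Ls(\theta_0)}{8G^2L},\qquad \tau=2\min(\mu_a,\mu_b).
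\end{align}
Their Theorem~1 asserts that, for $m\ge 4G^2L/(\tau^2\Ls(\theta_0))$,
\begin{align}\label{eq:A}
\E[\Ls_a(\theta_1)]\le O\left(\frac{4G^2\log m}{\rho\tau^2m}\right).\tag{A}
\end{align}
To state their Theorem~3, let $\rh$ and $\sqrt s\,\rh$ be the root mean square and the mean of $|f(x;\theta_1)-y(x)|$ over the clean examples. For a confidence parameter $\delta$, put $\Delta=\log\frac6\delta+s\log\frac{2\max(m,n)}{s}\log\max(m,n)$. The assertion is that, for a universal constant $C''$, the condition
\begin{align}\label{eq:threshold}
\rho\ge\max\left\{\frac{C''G^2\Delta(\rh^2+F^2)}{8\tau\rh^2N},\ \frac{16G^2L}{\tau^2\rh^2t}\log\frac{\Ls(\theta_1)}{\rho\rh^2}\right\}
\end{align}
implies
\begin{align}\label{eq:B}
\E_1[\Ls_a(\theta'_t)]\le\rh^2/2.\tag{B}
\end{align}
We read this expectation as conditional because $\rh$ is random. Theorem~\ref{thm:main} below covers the unconditional reading as well.

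The counterexamples to \eqref{eq:A} and \eqref{eq:B}, and the corrected bounds, use a weaker assumption.
\begin{ass}\label{ass:local}
Assumption~\ref{ass:global}(ii) holds, and Assumption~\ref{ass:global}(i) holds for all $\theta$ in a set $W\subseteq\R^d$ that almost surely contains every iterate.
\end{ass}

\section{Main Results}
Both original statements follow from one theorem.

\begin{thm}\label{thm:main}
Suppose that $|f(x;\theta)-y(x)|\le F$ for all $x$ and all $\theta\in\R^d$, and that $\Ls_a$ is $\mu_a$-PL. Then $\Ls_a(\theta)=\Ls_a^{\min}$ for every $\theta$. In particular, under the hypotheses of \citet{xu2021}, \eqref{eq:A} and \eqref{eq:B} hold with left-hand side zero, for all $\eta$, $m$, $\gamma$ and $t$.
\end{thm}

\noindent{\bf Remark.} This gives \eqref{eq:A} and \eqref{eq:B} at their full stated strength, but it also shows that they say nothing about training. Indeed, the same proof applies to $\Ls_b$. The convention $\Ls_a^{\min}=\Ls_b^{\min}=0$ then forces both $f=y$ and $f=0$ almost surely, so the complete list of hypotheses is inconsistent. Our proof uses only the hypotheses on $\Ls_a$. The convention $\Ls_a^{\min}=0$ cannot be dropped, since $f\equiv0$ has $\Ls_a\equiv1/2$ and violates \eqref{eq:A}. We now turn to what is true under Assumption~\ref{ass:local}.

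\subsection{Learning clean labels first}
The \emph{linear example} has $d=1$, $x$ uniform on $\{\pm1\}$, $y(x)=x$, $f(x;\theta)=\theta x$ and $\theta_0=\rho$. Its losses $\Ls_a=(\theta-1)^2/2$ and $\Ls_b=\theta^2/2$ are $1$-PL on all of $\R$, and both have minimum zero.

\begin{prop}\label{prop:first}
For every $\eta\in(0,1]$, the linear example satisfies Assumption~\ref{ass:local} with $W=[-1,1]$, $F=G=2$ and $L=1$. Every iterate $\theta$ has $\E[\Ls_a(\theta)]\ge\gamma^2/2$. Hence \eqref{eq:A} fails for fixed $\gamma\in(0,1)$ as $m\to\infty$.
\end{prop}

\noindent{\bf Remark.} The original proofs of \eqref{eq:A} and \eqref{eq:B} rely on $\|\nabla\Ls\|^2\ge\rho\|\nabla\Ls_a\|^2+\gamma\|\nabla\Ls_b\|^2$, whereas convexity gives the opposite inequality. In the example, at $\theta=\rho$, the two sides are $0$ and $\gamma\rho$.

\begin{thm}\label{thm:first}
Let Assumption~\ref{ass:local} hold and let $0<\mu\le L$. Put
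\[
K=\frac{G^2L}{\mu^2m},\qquad \Lambda=\log\frac{\Ls(\theta_0)}{2K},\qquad \eta=\frac{\Lambda}{\mu m},
\]
and suppose that $0<\eta\le1/L$.
\begin{itemize}
\item[(i)] If $\|\nabla\Ls_a\|^2\ge2\mu\Ls_a$ on $W$, then $\E[\Ls_a(\theta_1)]\le4K(1+\Lambda)+13\gamma^2G^2/\mu$.
\item[(ii)] If $\|\nabla R\|^2\ge2\mu R$ on $W$, then $\E[R(\theta_1)]\le11K(1+\Lambda)$.
\end{itemize}
\end{thm}

\noindent{\bf Remark.} The condition $\mu\le L$ can be met by enlarging $L$, and for $\mu=\tau/2$ the learning rate is exactly \eqref{eq:eta}. Part (i) needs no PL condition on $\Ls_b$. With the other constants fixed, it gives the rate $O(\log m/m)$ whenever $\gamma^2=O(\log m/m)$, and by Proposition~\ref{prop:first} this range cannot be enlarged. Part (ii) makes a different assumption, placing the PL condition on the loss that SGD actually minimizes. Since $yf\le0$ implies $|f-\rho y|\ge\rho$, the misclassification probability is at most $2R/\rho^2$. Under that assumption the clean \emph{labels} are therefore learned at rate $O(\log m/m)$ for every fixed $\gamma<1$.

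\subsection{Phase transition in $\gamma$}
Let $\Omega$ be the set of $\theta$ at which the root mean square and the mean of $|f-y|$ over the clean examples are at most their values at $\theta_1$. The original proof of \eqref{eq:B} uses Theorem~2 of \citet{xu2021}, which has no PL hypothesis. For fixed $F$, $G$, $\rh$, $s$ and $\delta$, that theorem bounds $\sup_\Omega\|\nabla\Lh_a-\nabla\Ls_a\|$ by $O(m^{-1/2}\log^{3/2}m)$ with probability $1-3\delta$.

\begin{prop}\label{prop:later}
(i) In the linear example, take $n=m$ and the learning rate \eqref{eq:eta}, and fix $\delta$ and $C''$. With probability tending to $1/2$ as $m\to\infty$, condition \eqref{eq:threshold} holds and \eqref{eq:B} fails for every $t\ge m$.

(ii) There is a model satisfying Assumption~\ref{ass:global}, with $\Ls_a^{\min}=\Ls_b^{\min}=0$, in which for every $m$, almost surely, $\rh=s=1$ and $\sup_\Omega\|\nabla\Lh_a-\nabla\Ls_a\|\ge1$.
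\end{prop}

\noindent{\bf Remark.} The original argument provisionally supposes that the later iterates stay in $\Omega$, and then presents this as a consequence of \eqref{eq:threshold}. It is not a hypothesis in the theorem's statement, and the iterates in (i) do leave $\Omega$. In view of (ii), we keep the gradient gap as an explicit term.

\begin{thm}\label{thm:later}
Let Assumption~\ref{ass:local} hold, let $\|\nabla\Ls_a\|^2\ge2\mu\Ls_a$ on $W$ for some $\mu>0$, and use a learning rate $0<\eta\le1/\mu$ after the first epoch. For $t\ge1$ put $\varepsilon^2=\max_{k<t}\E_1\|\nabla\Lh_a(\theta'_k)-\nabla\Ls_a(\theta'_k)\|^2$. Then
\begin{align}\label{eq:later}
\E_1[\Ls_a(\theta'_t)]\le2e^{-\eta\mu t}\Ls(\theta_1)+\frac{\eta LG^2+6\varepsilon^2+31\gamma^2G^2}{\mu}.
\end{align}
In particular, when $\rh>0$, \eqref{eq:B} holds provided that
\[
\gamma\le\frac{\sqrt\mu\,\rh}{16G},\qquad
\varepsilon^2\le\frac{\mu\rh^2}{48},\qquad
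\eta\le\frac{\mu\rh^2}{8LG^2},\qquad
t\ge\frac1{\eta\mu}\log\frac{16\Ls(\theta_1)}{\rh^2}.
\]
\end{thm}

\noindent{\bf Remark.} This is a sufficient threshold for $\gamma$, and it requires no concentration on the corrupted examples. It is conditional on $\varepsilon$ being small, which has to be established for the model at hand.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $\theta$. Since $\Ls_a$ is continuous and $0\le\Ls_a\le F^2/2$, the function $u\mapsto\Ls_a(u)-\frac{\mu_a}2\|u-\theta\|^2$ attains its maximum over $\R^d$. At a maximizer $u$ we have $\nabla\Ls_a(u)=\mu_a(u-\theta)$. Maximality and the PL condition give
\[
\Ls_a(\theta)\le\Ls_a(u)-\frac{\mu_a}2\|u-\theta\|^2=\Ls_a(u)-\frac{\|\nabla\Ls_a(u)\|^2}{2\mu_a}\le\Ls_a^{\min}.
\]
With $\Ls_a^{\min}=0$, the left-hand sides of \eqref{eq:A} and \eqref{eq:B} vanish.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first}}
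\begin{proof}
A step on $(x,\tilde y)$ maps $\theta$ to $(1-\eta)\theta+\eta z$, where $z=x\tilde y\in\{\pm1\}$. So the iterates stay in $[-1,1]$, where $|f|\le1$ and $|\nabla f|=1$. Together with $\Ls''=1$, this gives the stated constants. The variable $z$ equals $1$ on a clean example and is a fair sign on a corrupted one, so $\E[z]=\rho$ at every step. By induction every iterate has mean $\rho$. Jensen's inequality gives $\E[\Ls_a(\theta)]\ge(1-\rho)^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}
\begin{proof}
On $W$, every stochastic gradient satisfies $\|g\|\le\|f\nabla f\|+\|\nabla f\|\le G$. By \eqref{eq:R} and smoothness, a step from $\theta\in W$ whose gradient has conditional mean $b$ obeys
\begin{align}\label{eq:descent}
\E[R(\theta-\eta g)\mid\text{past}]\le R(\theta)-\eta\langle\nabla R(\theta),b\rangle+\tfrac12\eta^2LG^2.
\end{align}
Let $v=\E_x[y\nabla f]=\nabla\Ls_b-\nabla\Ls_a$, so that $\|v\|\le G$ on $W$ and $\nabla R=\nabla\Ls_a+\gamma v$.

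At $w_k$ there are $j=N-k$ unused examples. Let $\gamma_k$ be the corrupted fraction among them. Given the used examples and their types, the next example is fresh, and it is corrupted with probability $\gamma_k$. Hence $b=\nabla\Ls_a(w_k)+\gamma_kv(w_k)$. One position in the order is corrupted with probability $\gamma$, and two distinct positions are both corrupted with probability at most $\gamma^2$. So $\E[\gamma_k]=\gamma$ and $\E[(j\gamma_k)^2]\le j\gamma+j^2\gamma^2$, which give
\begin{align}\label{eq:gamma}
\E[(\gamma_k-\gamma)^2]\le\frac1j,\qquad \E[\gamma_k^2]\le\gamma^2+\frac\gamma j\le2\gamma^2+\frac1{4j^2}.
\end{align}
Write $a_k=\E[R(w_k)]$ and $\lambda=\eta\mu\le1$. Since $N\ge m$ and $R\le\Ls$, the choice of $\eta$ gives
\begin{align}\label{eq:K}
e^{-\lambda N}a_0\le2K,\qquad \eta G^2\le\eta LG^2/\mu=\Lambda K.
\end{align}

\emph{Part (i).} By Cauchy-Schwarz, $2\mu\Ls_a\le\|\nabla\Ls_a\|^2\le2G^2\Ls_a$ on $W$. Either $\Ls_a$ vanishes on $W$ and there is nothing to prove, or $\mu\le G^2$, which we now assume. From $f-\rho y=(f-y)+\gamma y$ and Young's inequality,
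\begin{align}\label{eq:compare}
R\le\tfrac32(\Ls_a+\gamma^2),\qquad \Ls_a\le2R+\gamma^2\le2R+\gamma^2G^2/\mu.
\end{align}
At any point of $W$ and for any vector $q$,
\begin{align}
\nonumber\langle\nabla R,\nabla\Ls_a+q\rangle
&\overset{(a)}{\ge}\tfrac34\|\nabla\Ls_a\|^2-\|\gamma v+q\|^2+\langle\gamma v,q\rangle\\
&\overset{(b)}{\ge}\tfrac32\left(\mu\Ls_a-\gamma^2G^2-\|q\|^2\right)
\overset{(c)}{\ge}\mu R-3\gamma^2G^2-\tfrac32\|q\|^2.\label{eq:angle}
\end{align}
Here (a) applies Young's inequality to $\langle\nabla\Ls_a,\gamma v+q\rangle$; (b) uses the PL hypothesis and $2\langle\gamma v,q\rangle\le\gamma^2G^2+\|q\|^2$; and (c) uses \eqref{eq:compare} and $\mu\le G^2$. Taking $q=\gamma_kv$ and using \eqref{eq:descent} and \eqref{eq:gamma}, we get
\[
a_{k+1}\le(1-\lambda)a_k+6\eta\gamma^2G^2+\frac{3\eta G^2}{8j^2}+\frac{\eta^2LG^2}2.
\]
Unrolling, with $\sum_{i\ge0}(1-\lambda)^i=1/\lambda$, $\sum_{j\ge1}j^{-2}\le2$ and \eqref{eq:K}, yields $a_N\le2K+\frac54\Lambda K+6\gamma^2G^2/\mu$. The second bound in \eqref{eq:compare} completes the proof of (i).

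\emph{Part (ii).} Smoothness and $R(\theta-\nabla R(\theta)/L)\ge0$ give $\|\nabla R\|^2\le2LR$. Since $b=\nabla R+(\gamma_k-\gamma)v$, for any $\beta>0$ we have
\[
-\eta\langle\nabla R,b\rangle\le-2\lambda R+\eta G|\gamma_k-\gamma|\sqrt{2LR}\le(\beta-2\lambda)R+\frac{\eta^2LG^2(\gamma_k-\gamma)^2}{2\beta}.
\]
With $\beta=\sqrt{\lambda/j}$, \eqref{eq:descent} and \eqref{eq:gamma} give
\[
a_{k+1}\le e^{-2\lambda+\sqrt{\lambda/j}}\,a_k+\frac{\eta^2LG^2}2\left(1+\frac1{\sqrt{\lambda j}}\right).
\]
The product of the exponential factors over the last $i$ steps is at most $e^{-2\lambda i+2\sqrt{\lambda i}}\le e^{1-\lambda i}$. For $i=j-1$ this is at most $e^{2-\lambda j}$. Therefore
\[
a_N\le e^{1-\lambda N}a_0+\frac{e^2\eta^2LG^2}2\sum_{j\ge1}e^{-\lambda j}\left(1+\frac1{\sqrt{\lambda j}}\right).
\]
The summand is decreasing in $j$, so the sum is at most its integral over $(0,\infty)$, which is $(1+\sqrt\pi)/\lambda$. By \eqref{eq:K}, $a_N\le2eK+11\Lambda K$.
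\end{proof}

\subsection{Proof of Proposition~\ref{prop:later}}
\begin{proof}
\emph{Part (i).} We use the following limit theorem \citep[Theorem~4]{hoeffding1951}. Let $c,u\in\R^N$ be nonzero vectors, depending on $N$, each with coordinate sum zero, and let $\pi$ be a uniform permutation. If $N\|c\|_\infty^2\|u\|_\infty^2/(\|c\|^2\|u\|^2)\to0$, then $\sqrt{N-1}\sum_ic_iu_{\pi(i)}/(\|c\|\|u\|)$ converges in law to a standard normal variable.

Here $N=2m$, $\theta_0=1/2$ and $\eta=m^{-1}\log(m/64)$. Let $z_1,\dots,z_N$ be the values of $x\tilde y$ on the training set, and let $\bar z$ be their mean. Taking the training sets to be nested, we have $\bar z\to1/2$ almost surely. Put $u_i=z_i-\bar z$, and let $c$ be the vector $(\eta(1-\eta)^{N-i})_{i\le N}$ with its mean subtracted. Unrolling the first epoch gives
\[
\theta_1-\bar z=(1-\eta)^N(\theta_0-\bar z)+\sum_{i=1}^Nc_iu_{\pi(i)}.
\]
We have $(1-\eta)^N=O(m^{-2})$, $\|c\|_\infty\le\eta$ and $\|u\|_\infty\le2$. Moreover,
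\[
\|c\|^2=\frac{\eta\,(1-(1-\eta)^{2N})}{2-\eta}-O(1/N)\sim\frac\eta2,\qquad \|u\|^2=N(1-\bar z^2)\sim\frac{3N}4.
\]
The ratio in the limit theorem is thus $O(\eta)$. Applying the theorem conditionally on the data shows that $(\theta_1-\bar z)/\sqrt{3\eta/8}$ is asymptotically standard normal. In particular, $\theta_1\to1/2$ in probability. As $\rh=1-\theta_1$ and $s=1$, both entries of the maximum in \eqref{eq:threshold} tend to zero in probability, uniformly over $t\ge m$.

For the later iterates,
\[
\E_1[\theta'_t]=\bar z+(1-\eta)^t(\theta_1-\bar z),\qquad
2\E_1[\Ls_a(\theta'_t)]=(1-\E_1[\theta'_t])^2+V_t,
\]
where the conditional variance $V_t$ satisfies $0\le V_t\le\eta^2\sum_{i\ge0}(1-\eta)^{2i}\le\eta$. If $\theta_1>\bar z$, then $\E_1[\theta'_t]<\theta_1\le1$, so \eqref{eq:B} fails for all $t\ge1$. This event has probability tending to $1/2$. Conversely, suppose that $\theta_1<\bar z-\eta^{3/4}$ and $\bar z\le3/4$, an event whose probability also tends to $1/2$. For large $m$ we then have $\rh^2-(1-\E_1[\theta'_m])^2\ge\eta^{3/4}/4\ge V_m$, so \eqref{eq:B} holds at $t=m$. The limit is therefore exactly $1/2$.

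\emph{Part (ii).} Let $x$ be uniform on $[0,1]$, let $y\equiv1$, and let $\sigma_1(x),\sigma_2(x),\dots$ be the independent fair signs given by the binary digits of $x$. Choose smooth functions $\phi$ and $\psi$, compactly supported in $(-\frac12,\frac12)$ and $(-2,0)$ respectively, with $\phi(0)=0$, $\phi'(0)=1$ and $\psi(-1)=1$. Set
\[
f(x;\theta)=\psi(\theta)+\sum_{k\ge1}\sigma_k(x)\phi(\theta-k),\qquad\theta_0=0.
\]
The supports are disjoint, so $f$ and its first two $\theta$-derivatives are uniformly bounded, and Assumption~\ref{ass:global} holds. Also $\Ls_a(-1)=\Ls_b(0)=0$. Both $f$ and $\nabla f$ vanish at $\theta=0$, so $\theta_1=0$ and $\rh=s=1$. At an integer $k\ge1$ we have $f=0$ and $\nabla f=\sigma_k$. Hence $k\in\Omega$ and $\nabla\Ls_a(k)=0$. Almost surely, some $\sigma_k$ equals $1$ on all $m$ clean instances, and for that $k$ we have $\nabla\Lh_a(k)=-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:later}}
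\begin{proof}
As in the proof of Theorem~\ref{thm:first}(i), we may assume $\mu\le G^2$, so that \eqref{eq:descent}, \eqref{eq:compare} and \eqref{eq:angle} apply. The conditional mean gradient is now $\rho\nabla\Lh_a+\gamma\nabla\Lh_b=\nabla\Ls_a+q$, where
\[
q=(\nabla\Lh_a-\nabla\Ls_a)+\gamma(\nabla\Lh_b-\nabla\Lh_a).
\]
Both empirical gradients have norm at most $G$, so $\E_1\|q\|^2\le2\varepsilon^2+8\gamma^2G^2$ at each step $k<t$. By \eqref{eq:descent} and \eqref{eq:angle},
\[
\E_1[R(\theta'_{k+1})]\le(1-\eta\mu)\E_1[R(\theta'_k)]+\eta\left(15\gamma^2G^2+3\varepsilon^2+\tfrac12\eta LG^2\right).
\]
Unrolling and using $R(\theta_1)\le\Ls(\theta_1)$ and \eqref{eq:compare} gives \eqref{eq:later}. Under the four listed conditions, each of its four terms is at most $\rh^2/8$.
\end{proof}

\section{Conclusions}
The two training guarantees of \citet{xu2021} follow from a single penalized maximization, because their global hypotheses make the clean loss constant. With boundedness imposed only along the iterates, both guarantees fail. In that setting SGD aims at the shrunken target $(1-\gamma)y$, so the clean loss carries an error of order $\gamma^2$, although the labels themselves can still be learned at rate $\log m/m$ under a PL condition for that target. Identifying general conditions that control the gap $\varepsilon$ in later epochs is left open.

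\end{document}
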